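\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\LIB}{\mathcal{L}_{IB}}
\newcommand{\Lc}{\mathcal{L}_{c}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Convergence of ADMM for the Information Bottleneck Without a Probability Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information bottleneck (IB) Lagrangian $I(X;Z)-\beta I(Y;Z)$ can be split into two blocks and minimized by the alternating direction method of multipliers (ADMM). Since the gradient of entropy is unbounded, the existing convergence theorems for this solver assume a floor $p(z|x)\geq\varepsilon$ on the encoder. We remove that assumption. For every source with $p(y|x)>0$, and every penalty above an explicit threshold that depends only on $p(y|x)$ and $\beta$, we prove that the unregularized ADMM converges if and only if just finitely many of its encoders leave a representation symbol unused. The reason is that the encoder step gives each symbol either zero mass or enough mass for the augmented Lagrangian to descend. If unused symbols are discarded, the solver converges from every starting point. With a uniform start and a sufficiently large alphabet and penalty, it then reaches the exact global minimum. We also construct periodic runs with strictly positive encoders, which show that conditions on the penalty and on the regularization are needed even when a floor is assumed.
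\end{abstract}

\section{Introduction}\label{sec:intro}

The information bottleneck \cite{tishby} asks for a representation $Z$ of an observation $X$ that is compressed and yet informative about a target $Y$. In Lagrangian form, one minimizes
\begin{equation}\label{eq:ib}
\LIB:=I(X;Z)-\beta I(Y;Z)
\end{equation}
over encoders $p(z|x)$, under the Markov chain $Y-X-Z$. A constant encoder is optimal for $\beta\leq1$, so we take $\beta>1$. The problem is non-convex, and NP-hard in general \cite{bruno}. Its classical solver is an alternating scheme of Blahut--Arimoto type \cite{tishby}. A recent variant is given in \cite{abp}, and iterate convergence of primal Bregman methods is studied in \cite{cfs}.

Bayat and Wei \cite{bayat} applied ADMM to \eqref{eq:ib}. Huang and El Gamal \cite{he} reduced their scheme to two blocks, with a penalty coefficient $c>0$ and a Bregman regularizer of weight $\omega\geq0$. Their Theorem~1 asserts convergence under three hypotheses: a stationary point exists, $p(y|x)>0$, and $p(z|x)\geq\varepsilon$ for some $\varepsilon>0$. Later work keeps the floor. Huang, El Gamal and El Gamal \cite{hee} dispense with the regularizer and report a locally linear rate, assuming floors on $p(z)$ and $p(z|x)$ and a penalty that is large in terms of them. Zhong, Assaad and Sreekumar \cite[Assumption~2]{zas} impose both floors on every iterate of their perturbed ADMM. The general non-convex theory \cite{lipong,tp} requires a Lipschitz gradient, which entropy lacks. A floor on the iterates cannot be checked before running the solver. Imposing it as a constraint changes the problem.

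We show that no floor has to be assumed. Theorem~\ref{thm:main} treats the iteration of \cite{he} with $\omega=0$, and keeps only the hypothesis $p(y|x)>0$. For $c$ above an explicit constant, it gives a necessary and sufficient condition for convergence: from some step on, the encoder uses every symbol. Discarding unused symbols makes convergence unconditional. Theorem~\ref{thm:global} gives conditions under which the limit is globally optimal, a question raised at the end of \cite{he}. Theorem~1 of \cite{he} is stated with no condition on $c$ or $\omega$, and with convergence of the encoders themselves. Section~\ref{sec:eval} shows that it fails in that generality, and Corollary~\ref{cor:floor} gives a version with a floor that is valid for all sources and all $\omega$.

The proof rests on two properties of the encoder step. First, the mass of a symbol is either zero or at least a constant multiple of $(\beta-1)/c$. This is an analogue of the lower bounds on nonzero entries in $\ell_p$ regression \cite{cxy}. What matters here is that the constant exceeds the one needed for descent. Second, a light symbol can copy the posterior of any other symbol at little cost, and this prevents it from losing mass quickly. We prove both in the posterior representation of Witsenhausen and Wyner \cite{ww}. The passage from descent to convergence follows \cite{lipong,tp,bst}.

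\section{Problem Formulation}\label{sec:form}

All alphabets are finite, $X$ and $Y$ have positive marginals, and logarithms are natural. Let $N_x=|\mathcal X|$ and $N=|\mathcal Z|\geq2$. We write $P$ for an encoder and $v=BP$ for its marginal, so that $v_z=\sum_xp(x)P(z|x)$. A symbol $z$ is \emph{unused} if $v_z=0$. The Euclidean norm is $\norm{\cdot}$, relative entropy is $D$, and $\Pi$ subtracts from a vector the mean of its entries. Logarithms and inequalities act on vectors entrywise. Put
\[
a:=\beta-1,\qquad b:=a+2\omega,\qquad \theta:=a/c .
\]
We use the splitting of \cite{he}, namely $\LIB(P)=F(BP)+G(P)$ with
\[
F(q):=-aH(q),\qquad G(P):=\beta H(Z|Y)-H(Z|X).
\]
For a probability vector $q$ on $\mathcal Z$ and a multiplier $\mu$, the augmented Lagrangian is
\[
\Lc(q,P,\mu):=F(q)+G(P)+\ip{\mu,q-BP}+\tfrac c2\norm{q-BP}^2 .
\]
Direct substitution gives, for $q>0$,
\begin{equation}\label{eq:env}
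\Lc(q,P,-a\Pi\log q)=\LIB(P)+\tfrac c2\norm{v-q}^2-aD(v\|q).
\end{equation}
Extend $\LIB$ by $+\infty$ outside the set of encoders. We call $P$ \emph{stationary} if $0\in\partial\LIB(P)$, where $\partial$ is the limiting subdifferential. For $P>0$ this says that the gradient vanishes along the set of encoders.

The source is \emph{positive} if $p(y|x)>0$ for all $x,y$. In that case define
\[
\Lambda:=\max_{y,x,x'}\frac{p(y|x)}{p(y|x')},\qquad
\Gamma:=\Lambda^{2\beta},\qquad
K:=\Gamma^2\max\{2,\beta\log\Lambda\},\qquad
c_0:=60\beta K .
\]
These constants do not involve $p(x)$, $N$ or the starting point. For $c\geq c_0$ we have
\begin{equation}\label{eq:small}
K\leq c/60,\qquad \theta\leq 1/(120\,\Gamma^2).
\end{equation}

\section{Proposed Approach}\label{sec:alg}
\subsection{The ADMM Iteration}

Start from any probability vector $q^0>0$ and any $\mu^0$. The iteration of \cite{he} is
\begin{equation}\label{eq:admm}
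\begin{split}
P^{k+1}&\in\argmin_{P}\ \Lc(q^k,P,\mu^k),\qquad v^{k+1}:=BP^{k+1},\\
q^{k+1}&=\argmin_{q}\ \Lc(q,P^{k+1},\mu^k)+\omega D(q\|q^k),\\
\mu^{k+1}&=\mu^k+c\,(q^{k+1}-v^{k+1}).
\end{split}
\end{equation}
The minima are taken over all encoders and all probability vectors, and ties are broken arbitrarily. The encoder step minimizes
\begin{equation}\label{eq:step}
G(P)+\tfrac c2\norm{v-w}^2=\LIB(P)+aH(v)+\tfrac c2\norm{v-w}^2
\end{equation}
with $w=q^k+\mu^k/c$. Adding a constant vector to $\mu^0$ changes neither $P^k$ nor $q^k$, so we assume that the entries of $\mu^0$, and hence of every $\mu^k$, sum to zero.

Since $F$ has slope $-\infty$ at the boundary, $q^k>0$. Set $u^k:=\Pi(\log q^k-\log q^{k-1})$. The optimality condition of the second step gives, for $k\geq1$,
\begin{align}
\mu^k&=-a\Pi\log q^k-\omega u^k,\label{eq:mu}\\
c\,(v^{k+1}-q^{k+1})&=\mu^k-\mu^{k+1}=(a+\omega)u^{k+1}-\omega u^k.\label{eq:res}
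\end{align}
Also $\norm{q^k-q^{k-1}}\leq\norm{u^k}$, because the softmax map is $1$-Lipschitz.

\subsection{Discarding Unused Symbols}

The \emph{pruned iteration} is \eqref{eq:admm} with $\omega=0$ and one extra rule. If $P^{k+1}$ leaves some symbols unused, delete them from $\mathcal Z$ and replace the last two updates by
\[
q^{k+1}:=v^{k+1},\qquad \mu^{k+1}:=-a\Pi\log q^{k+1}
\]
on the remaining alphabet. If one symbol remains, the iteration is constant from then on. The rule has no parameter, and it does not change $\LIB(P^{k+1})$. It never applies to a run whose encoders have a floor.

\section{Convergence Analysis}\label{sec:conv}
\subsection{Preliminaries}

\begin{definition}\label{def:conv}
A run \emph{converges} if all of the following hold.
\begin{itemize}
\item $\sum_k\bigl(\norm{q^{k+1}-q^k}+\norm{\mu^{k+1}-\mu^k}\bigr)<\infty$, and the limit $(q^*,\mu^*)$ has $q^*>0$.
\item $v^k\to q^*$, and $\LIB(P^k)$ has a limit $\mathcal L^\infty$.
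\item Every accumulation point of $\{P^k\}$ is stationary, and minimizes $\LIB$ among the encoders with marginal $q^*$.
\end{itemize}
For the pruned iteration these statements refer to the final alphabet.
\end{definition}

We measure the distance of $q$ from the boundary by $m(q):=\min_zq_z$ if $N\geq3$, and by $m(q):=2q_1q_2$ if $N=2$. In both cases $m(q)\geq\min_zq_z$. The first lemma adapts the usual descent argument to entropy. For $\omega=0$ its threshold is the tight condition of \cite{tp}, that $c$ exceed the curvature of $F$.

\begin{lemma}\label{lem:descent}
Let the source, $c>0$ and $\omega\geq0$ be arbitrary. Write $\Lc^k:=\Lc(q^k,P^k,\mu^k)$, with $P^0$ any encoder.
\begin{enumerate}
\item[(a)] If $m(q^k),m(q^{k+1})\geq m>0$, then
\[
\Lc^k-\Lc^{k+1}\geq\tfrac12(bm+cm^2)\norm{u^{k+1}}^2-\tfrac1c\norm{\mu^{k+1}-\mu^k}^2 .
\]
\item[(b)] If $\liminf_k m(q^k)>b/c$, the run converges.
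\item[(c)] If in addition the source is positive, then $\norm{q^k-q^*}+\norm{\mu^k-\mu^*}=O(k^{-\alpha})$ for some $\alpha>0$. The rate is linear if $\LIB$ has \L ojasiewicz exponent $1/2$ at the accumulation points of $\{P^k\}$, for instance if its Hessian along the set of encoders is nonsingular there.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:descent}.
\end{IEEEproof}

When a floor is assumed, this lemma already suffices, and the floor is needed only on the marginals.

\begin{corollary}\label{cor:floor}
Let the source and $\omega\geq0$ be arbitrary. Suppose that $v^k\geq\varepsilon>0$ for all $k\geq1$, that $q^0\geq\varepsilon/2$ and that $\mu^0=0$. If $c\geq2(a+3\omega)\varepsilon^{-1}\log(2/\varepsilon)$, the run converges.
\end{corollary}
\begin{IEEEproof}
Let $R:=\log(2/\varepsilon)>1$, and suppose that $q^j\geq\varepsilon/2$ for $j\leq k$. Up to a constant vector,
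\[
c\,(q^{k+1}-v^{k+1})+(a+\omega)\log q^{k+1}=\omega\log q^k-\mu^k .
\]
By \eqref{eq:mu}, two entries of the right side differ by at most $(a+3\omega)R\leq c\varepsilon/2$. Some $z'$ has $q_{z'}^{k+1}\geq v_{z'}^{k+1}\geq\varepsilon$. If $q_z^{k+1}<\varepsilon/2$, then entries $z'$ and $z$ of the left side differ by more than $c\varepsilon/2$, a contradiction. So $q^k\geq\varepsilon/2>b/c$ for all $k$, and Lemma~\ref{lem:descent}(b) applies.
\end{IEEEproof}

\subsection{Proof of Convergence}

For the rest of this section the source is positive. Given an encoder $P$, let $S$ be its set of used symbols, and put $\rho_z(x):=P(z|x)/v_z$ for $z\in S$. For a function $\rho\geq0$ with $E[\rho(X)]=1$, define
\[
\bar\rho(y):=E[\rho(X)\mid Y=y],\qquad h(\rho):=E[\rho\log\rho]-\beta E[\bar\rho\log\bar\rho].
\]
Then $\bar\rho_z(y)=p(y|z)/p(y)$, and
\begin{equation}\label{eq:ww}
\LIB(P)=\sum_{z\in S}v_zh(\rho_z),\qquad \sum_{z\in S}v_z\rho_z\equiv1 .
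\end{equation}

\begin{lemma}\label{lem:gibbs}
Let $P$ minimize $\LIB$ among the encoders with the same marginal. Then $\Gamma^{-1}\leq\rho_z\leq\Gamma$ for $z\in S$. Moreover, there are numbers $\lambda(x)$ and $\psi_z$ such that, for all $x$ and all $z,j\in S$,
\begin{equation}\label{eq:gibbs}
\log\rho_z(x)-\beta\sum_yp(y|x)\log\bar\rho_z(y)=\lambda(x)+\psi_z
\end{equation}
and $\psi_z-\psi_j\leq\beta\log\Lambda$.
\end{lemma}
\begin{IEEEproof}
The encoders $(1-s)P(z|x)+sv_z$ all have marginal $v$. Along this path $H(Z|Y)$ has finite slope at $s=0$, because $p(z|y)>0$ for $z\in S$. A zero entry $P(z|x)$ with $z\in S$ would give $-H(Z|X)$ the slope $-\infty$. Hence $\rho_z>0$. The derivative of $\LIB$ in $P(z|x)$ is $p(x)$ times the left side of \eqref{eq:gibbs}. So \eqref{eq:gibbs} is the Lagrange condition for the linear constraints $\sum_zP(z|x)=1$ and $BP=v$.

Each $p(\cdot|z)$ is a mixture of the distributions $p(\cdot|x)$, so $\bar\rho_z/\bar\rho_j\in[\Lambda^{-1},\Lambda]$. Subtract \eqref{eq:gibbs} for $j$ from \eqref{eq:gibbs} for $z$. Since $E\rho_z=E\rho_j$, some $x$ has $\rho_z(x)\leq\rho_j(x)$, and at this $x$ we get $\psi_z-\psi_j\leq\beta\log\Lambda$. At an arbitrary $x$ we then get $\rho_z(x)\leq\Gamma\rho_j(x)$. As $\sum_jv_j\rho_j\equiv1$, the bounds on $\rho_z$ follow.
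\end{IEEEproof}

Note that $P$ is stationary on the alphabet $S$ exactly when $\psi$ is constant. The next lemma bounds the cost of changing the masses and reassigning the posteriors.

\begin{lemma}\label{lem:move}
Let $P$ be as in Lemma~\ref{lem:gibbs}. Let $v'$ be a probability vector on a finite set $\mathcal Z'$, and let $\pi:\mathcal Z'\to S$. Put $\tilde v_j:=\sum_{\pi(z)=j}v'_z$ and $t:=\frac12\norm{\tilde v-v}_1$. If $t\leq\Gamma^{-2}$, there is an encoder $P'$ with marginal $v'$ such that
\[
\LIB(P')\leq\LIB(P)+\ip{\psi,\tilde v-v}+2\Gamma^2t^2 .
\]
\end{lemma}
\begin{IEEEproof}
Let $\zeta:=\sum_j(\tilde v_j-v_j)\rho_j$. This is $t$ times the difference of two convex combinations of the $\rho_j$. Therefore $E\zeta=0$, $E|\zeta|\leq2t$ and $|\zeta|\leq t\Gamma\leq\Gamma^{-1}$. In particular $E\zeta^2\leq2\Gamma t^2$. Define
\[
P'(z|x):=v'_z\bigl(\rho_{\pi(z)}(x)-\zeta(x)\bigr).
\]
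The functions $\rho'_j:=\rho_j-\zeta$ are nonnegative, have mean one and satisfy $\sum_j\tilde v_j\rho'_j\equiv1$. So $P'$ is an encoder with marginal $v'$. By \eqref{eq:gibbs},
\[
h(\rho'_j)=E[\rho'_j\lambda]+\psi_j+E\Bigl[\rho'_j\log\frac{\rho'_j}{\rho_j}\Bigr]-\beta E\Bigl[\bar\rho'_j\log\frac{\bar\rho'_j}{\bar\rho_j}\Bigr].
\]
The last two expectations are relative entropies. The second is nonnegative, and the first is at most the $\chi^2$ divergence $E[\zeta^2/\rho_j]\leq2\Gamma^2t^2$. Averaging with the weights $\tilde v_j$ gives
\[
\LIB(P')\leq E\lambda+\ip{\psi,\tilde v}+2\Gamma^2t^2 .
\]
The same identity with $\zeta=0$ gives $\LIB(P)=E\lambda+\ip{\psi,v}$.
\end{IEEEproof}

We now apply this to the encoder step. Let $\tau_2:=0.9$, and $\tau_n:=1.3$ for $n\geq3$.

\begin{lemma}\label{lem:gap}
Let $c\geq c_0$, and let $P$ minimize \eqref{eq:step} for some $w\in\mathbb R^N$. Then Lemma~\ref{lem:gibbs} applies to $P$, and for all $z,j\in S$:
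\begin{enumerate}
\item[(a)] $\psi_z-a\log v_z+c(v_z-w_z)$ does not depend on $z$;
\item[(b)] $\psi_z-\psi_j\leq Kv_z$;
\item[(c)] $v_z\geq\tau_{|S|}\,\theta$, provided that $|S|\geq2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The objective \eqref{eq:step} differs from $\LIB$ by a function of $v$, so Lemma~\ref{lem:gibbs} applies. Part (a) is the first-order condition for \eqref{eq:step} in the positive entries of $P$.

Let $t:=v_z$. If $t>\Gamma^{-2}$, then (b) follows from $\beta\log\Lambda\leq K\Gamma^{-2}$, and (c) follows from \eqref{eq:small}. So assume that $t\leq\Gamma^{-2}$.

For (b), take $j\neq z$ and let $z$ copy the posterior of $j$. That is, use Lemma~\ref{lem:move} with $v'=v$, with $\pi(z)=j$, and with $\pi$ the identity on the rest of $S$. The marginal is unchanged, so minimality gives $0\leq t(\psi_j-\psi_z)+Kt^2$.

For (c), let $r:=\min\{2,|S|-1\}$. Obtain $v'$ from $v$ by removing the mass of $z$ and sharing it equally among $r$ other used symbols. Use Lemma~\ref{lem:move} with $\pi$ the identity. Working on $S$, we have
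\[
H(v')-H(v)=-\ip{\log v,v'-v}-D(v'\|v).
\]
When we compare the values of \eqref{eq:step} at $P'$ and $P$, the terms linear in $v'-v$ cancel by (a). Hence
\[
0\leq Kt^2-aD(v'\|v)+\tfrac c2\norm{v'-v}^2 .
\]
Here $\norm{v'-v}^2=(1+1/r)t^2$. Since $v'_z=0$, we also have $D(v'\|v)\geq-\log(1-t)\geq t$. With \eqref{eq:small} this gives
\[
t\geq\frac{\theta}{\frac1{60}+\frac12\left(1+\frac1r\right)} .
\]
The right side is $\frac{60}{46}\theta>1.3\theta$ for $r=2$, and $\frac{60}{61}\theta>0.9\theta$ for $r=1$.
\end{IEEEproof}

Part (c) concerns $v^k$, whereas Lemma~\ref{lem:descent} needs a bound on $q^k$. The simplex constraint couples the entries of $q^{k+1}$, so for $N\geq3$ an entry need not lie between $q_z^k$ and $v_z^{k+1}$. Part (b) controls this coupling.

\begin{lemma}\label{lem:barrier}
Let $\omega=0$ and $c\geq c_0$, and let $\mathcal Q$ be the set of probability vectors $q\geq(\tau_N-0.1)\theta$. Then $m(q)\geq1.2\theta$ on $\mathcal Q$. Suppose that $\mu^k=-a\Pi\log q^k$ and that $P^{k+1}$ uses every symbol.
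\begin{enumerate}
\item[(a)] If $q^k\in\mathcal Q$, then $q^{k+1}\in\mathcal Q$.
\item[(b)] If $q^{k+1}\notin\mathcal Q$, then $\max_z\mu_z^{k+1}\leq\max_z\mu_z^k-a/10$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The bound on $m(q)$ is immediate for $N\geq3$. For $N=2$ we have $m(q)\geq1.6\theta(1-0.8\theta)\geq1.2\theta$ by \eqref{eq:small}.

Write $q=q^k$, $q^+=q^{k+1}$ and $v=v^{k+1}$. Let $d:=\log q^+-\log q$, and let $\bar d$ be the mean of its entries. By \eqref{eq:mu} and the multiplier update,
\begin{equation}\label{eq:qstep}
v_z-q_z^+=\theta\,(d_z-\bar d).
\end{equation}

For (a), let first $N=2$. If $q_z^+<q_z$, then $d_z<0$ and the other entry of $d$ is positive. So \eqref{eq:qstep} gives $q_z^+>v_z\geq0.9\theta$, which proves the claim.

Now let $N\geq3$, so that $q\geq1.2\theta$ and $v\geq1.3\theta$. Put $\eta(s):=s-\theta\log s$, which increases on $[\theta,\infty)$. Since $w=q-\theta\Pi\log q$, Lemma~\ref{lem:gap}(a) says that $\eta(v_z)-\eta(q_z)+\psi_z/c$ does not depend on $z$. Choose $j$ with $v_j\geq q_j$. By Lemma~\ref{lem:gap}(b), every $z$ satisfies
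\[
\eta(v_z)-\eta(q_z)\geq(\psi_j-\psi_z)/c\geq-v_z/60 .
\]
If $q_z>v_z$, then $\eta'\geq3/13$ on $[v_z,q_z]$, so $q_z-v_z\leq\frac{13}{180}v_z$. In all cases, therefore,
\[
\log(v_z/q_z)\geq-0.1 .
\]
Choose $i$ with $d_i\leq\bar d$. Then $q_i^+\geq v_i$ by \eqref{eq:qstep}, and so $\bar d\geq d_i\geq\log(v_i/q_i)\geq-0.1$. Returning to \eqref{eq:qstep}, we find that for every $z$
\[
q_z^++\theta d_z=v_z+\theta\bar d\geq1.2\theta .
\]
If $q_z^+<1.2\theta$, then $d_z<0$, which contradicts this inequality.

For (b), let $z$ minimize $q_z^+$. By \eqref{eq:mu} it maximizes $\mu_z^{k+1}$. By Lemma~\ref{lem:gap}(c),
\[
\mu_z^{k+1}=\mu_z^k+c\,(q_z^+-v_z)\leq\mu_z^k-0.1\,c\theta ,
\]
and $c\theta=a$.
\end{IEEEproof}

We will also use that $\LIB$, as a function of $(\beta,P)$, is definable in the real exponential field, which is o-minimal \cite{wilkie}. Three standard facts \cite{vdd} then apply. An infinite definable subset of $\mathbb R$ contains an interval. A definable family of nonempty sets indexed by an interval has a definable selection, which is $C^1$ on a subinterval. A definable $C^1$ function has finitely many critical values, since its critical set is a finite union of connected $C^1$ cells.

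\begin{theorem}\label{thm:main}
Let $p(y|x)>0$ for all $x,y$, and let $\beta>1$, $\omega=0$ and $c\geq c_0$. For every alphabet size $N$, every starting point and every choice of minimizers in \eqref{eq:admm}, the following are equivalent.
\begin{enumerate}
\item[(i)] The run converges.
\item[(ii)] The residual $q^k-v^k$ tends to zero.
\item[(iii)] Only finitely many of the encoders $P^k$ leave a symbol unused.
\end{enumerate}
Every run of the pruned iteration converges. For convergent runs of either iteration, $q^*\geq0.9\theta$ and the rates of Lemma~\ref{lem:descent}(c) hold. The point $(I(X;Z),I(Y;Z))$ of the information plane converges as well, except possibly for $\beta$ in a finite set determined by the source and $N$.
\end{theorem}
\begin{IEEEproof}
By definition, (i) implies (ii).

Assume (ii). By \eqref{eq:res}, $u^k\to0$, so $v^{k+1}-q^k\to0$. If (iii) fails, there are symbols $z,j$ and a subsequence along which $v_z^{k+1}=0$ and $v_j^{k+1}\geq1/N$. Exchanging the labels $z$ and $j$ preserves $G$ and changes \eqref{eq:step} by $c\,v_j^{k+1}(w_j-w_z)$. Hence $w_z\leq w_j$, that is,
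\[
q_z^k-\theta\log q_z^k\leq q_j^k-\theta\log q_j^k .
\]
Along the subsequence the left side tends to $+\infty$ and the right side is bounded. This contradiction proves (iii).

Assume (iii). Then Lemma~\ref{lem:barrier} applies to all large $k$. The entries of $\mu^k$ sum to zero, so $\max_z\mu_z^k\geq0$, and part (b) of that lemma forces $q^k$ to enter $\mathcal Q$. By part (a) it stays there. Thus $\liminf m(q^k)\geq1.2\theta>b/c$, and Lemma~\ref{lem:descent} gives (i) and the rates. The bound on $q^*$ follows from Lemma~\ref{lem:gap}(c).

The pruned iteration deletes symbols at most $N-1$ times. After the last deletion it is either constant or a run of \eqref{eq:admm} that satisfies (iii). Since $c_0$ does not depend on the alphabet, it converges.

For the last claim, fix $n\leq N$. Consider the set of $\beta$ for which two positive stationary encoders on $n$ symbols have equal $\LIB$ and different $I(Y;Z)$. This set is definable. If it were infinite, we could choose such a pair as $C^1$ functions of $\beta$ on an interval. Along each of the two curves, stationarity gives $d\LIB/d\beta=-I(Y;Z)$. The two values of $I(Y;Z)$ would then agree, so the set is finite. The accumulation points of $\{P^k\}$ are stationary, have the value $\mathcal L^\infty$, and are positive by Lemma~\ref{lem:gibbs}. Outside these finite sets they therefore share $I(Y;Z)$, and hence $I(X;Z)$.
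\end{IEEEproof}

Lemma~\ref{lem:descent} alone shows that one can force convergence by deleting a symbol whenever $q_z^k<2b/c$. Such a rule may delete symbols that are in use, and it says nothing about \eqref{eq:admm} itself. In Theorem~\ref{thm:main}, only masses that are exactly zero matter.

\subsection{Optimality of the Limit}

Let $\mathcal L_n^*$ be the minimum of $\LIB$ over encoders with $n$ symbols. For fixed $\rho_z$, minimizing \eqref{eq:ww} over the weights is a linear program with $N_x$ equality constraints. So $\mathcal L^*:=\mathcal L_{N_x}^*$ is the minimum over all finite alphabets.

\begin{theorem}\label{thm:global}
Under the hypotheses of Theorem~\ref{thm:main}, start the pruned iteration from $q^0\geq1.2\theta$ and $\mu^0=-a\Pi\log q^0$.
\begin{enumerate}
\item[(a)] Every encoder $P^0$ with marginal $q^0$ satisfies $\mathcal L^\infty\leq\LIB(P^0)+N^2a^2/c$. If $\LIB(P^0)+Na^2/c<\mathcal L_{N-1}^*$, then no symbol is ever unused, so the unmodified iteration \eqref{eq:admm} converges.
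\item[(b)] There is $\Delta>0$, depending only on the source and $\beta$, with the following property. If $q^0$ is uniform, $N\geq\Gamma^2N_x$ and
\[
\frac{\Gamma^2N_x^2}{2N^2}+\frac{N^2a^2}{c}<\Delta ,
\]
then $\mathcal L^\infty=\mathcal L^*$. In particular, every accumulation point of $\{P^k\}$ is a global minimizer.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) At every step $\mu^k=-a\Pi\log q^k$. While at least two symbols remain, $q^k$ lies in the set $\mathcal Q$ of the current alphabet. This follows from Lemma~\ref{lem:barrier}(a) after an ordinary step, and from Lemma~\ref{lem:gap}(c) after a deletion. So in an ordinary step, Lemma~\ref{lem:descent}(a) with $m=1.2\theta$ shows that $\Lc^k$ does not increase.

In a step with a deletion, write $v=v^{k+1}$ and $q=q^k\geq0.8\theta$. By \eqref{eq:env} and the minimality of $P^{k+1}$,
\[
\Lc^{k+1}=\LIB(P^{k+1})\leq\Lc^k+\sum_z\Bigl(a\int_{q_z}^{v_z}\log\frac{s}{q_z}\,ds-\frac c2(v_z-q_z)^2\Bigr).
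\]
Let $r=|v_z-q_z|$. If $v_z\leq q_z$, the integral is at most $r$. Otherwise it is at most $r+r^2/(4\theta)$, because $\log(1+1.25s)\leq1+s/2$ for $s\geq0$. So each summand is at most $ar-cr^2/4\leq a^2/c$, and the step raises $\Lc^k$ by at most $Na^2/c$.

Now $\Lc^0=\LIB(P^0)$, there are fewer than $N$ deletions, and $\Lc^k\to\mathcal L^\infty$. This proves the first claim. A first deletion would give $\mathcal L_{N-1}^*\leq\LIB(P^{k+1})\leq\LIB(P^0)+Na^2/c$, which proves the second.

(b) We first show that the positive stationary encoders, on all alphabets together, take finitely many values. Such an encoder satisfies \eqref{eq:gibbs} with $\psi=0$, and its value is $E\lambda$. By Carath\'eodory's theorem, there are weights $v'\geq0$ with at most $N_x$ nonzero entries and $\sum_zv'_z\rho_z\equiv1$. On its used symbols, the encoder $v'_z\rho_z(x)$ satisfies the same equations. So it is stationary and has the same value. The values in question are therefore critical values of $N_x$ definable smooth functions, and they form a finite set. Choose $\Delta>0$ so that none of them lies in $(\mathcal L^*,\mathcal L^*+\Delta)$.

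Take a global minimizer with at most $N_x$ used symbols and marginal $v$. Its vector $\psi$ is constant. Round the numbers $Nv_j$ up or down to integers with sum $N$, and let $\pi$ have fibres of these sizes. Apply Lemma~\ref{lem:move} with $v'$ uniform, so that $t\leq N_x/(2N)\leq\Gamma^{-2}$. It gives an encoder $P^0$ with uniform marginal and
\[
\LIB(P^0)\leq\mathcal L^*+\Gamma^2N_x^2/(2N^2).
\]
By (a), $\mathcal L^\infty<\mathcal L^*+\Delta$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:gibbs}, $\mathcal L^\infty$ is the value of a positive stationary encoder. Hence it equals $\mathcal L^*$.
\end{IEEEproof}

The conditions in (b) are met by choosing first $N$ and then $c$ large. This is a statement about the exact iteration \eqref{eq:admm}, whose encoder step is itself non-convex. It gives no bound on running time, and is consistent with \cite{bruno}.

\section{Evaluation}\label{sec:eval}

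We test the scope of the results on examples that can be analyzed exactly.

\subsection{Unused Symbols Can Recur}

Under the hypotheses of Theorem~\ref{thm:main}, suppose that $N>c/(1.3a)$. By Lemma~\ref{lem:gap}(c), every encoder step leaves a symbol unused, so no run of \eqref{eq:admm} converges. For a fixed alphabet, raising the penalty does not remove the difficulty either.

\begin{proposition}\label{prop:trap}
Let $X$ and $Y$ be independent, $N=2$ and $\omega=0$. For every sufficiently large $c$, no run of \eqref{eq:admm} with $q_1^0\in[0.05\theta,0.75\theta]$ and $\mu^0=-a\Pi\log q^0$ converges.
\end{proposition}
\begin{IEEEproof}
Write $q_1^k=\theta t/2$, $v_1^{k+1}=\theta s/2$ and $q_1^{k+1}=\theta t^+/2$, with $t\in[0.1,1.5]$. For each marginal the minimum of $\LIB$ is zero. By \eqref{eq:env}, $s$ minimizes $\frac12(s-t)^2-\frac2\theta D(v\|q)$. This function vanishes at $s=t$, and for small $\theta$ it is at least $\frac12(s-t)^2-s\log(s/t)-2t$. So its minimizers stay bounded as $\theta\to0$. It converges, uniformly in $t$ and in bounded $s$, to
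\[
J(s):=\tfrac12(s-t)^2-s\log(s/t)+s-t .
\]
By \eqref{eq:qstep}, $t^+$ lies between $t$ and $s$, and $t^++\log t^+=s+\log t+o(1)$.

A positive minimizer of $J$ satisfies $s-\log s=t-\log t$ and $0\leq J(0)-J(s)=s^2/2-s$. Hence $2\leq s\leq4$ and $t\leq0.41$, so that $s+\log t=t+\log s\in[0,1.8]$. If instead $s=0$ is a minimizer, then $J(0)\leq J(2)$. This means $t-\log t\leq2-\log2$, so $t\geq0.4$ and $s+\log t\in[-1,0.5]$.

The image of $[0.1,1.5]$ under $t\mapsto t+\log t$ contains $[-2.2,1.9]$. By compactness, $t^+\in[0.1,1.5]$ for all small $\theta$, uniformly in $t$. Thus $q_1^k\leq0.75\theta$ for all $k$, whereas a convergent run has $q^*\geq0.9\theta$.
\end{IEEEproof}

\subsection{The Penalty and the Regularizer Must Be Restricted}

\begin{proposition}\label{prop:cycle}
Fix $\beta>1$ and $N=2$. Let $p(x)=(3/4,1/4)$, and let $Y$ be the output of a binary symmetric channel with crossover probability $\delta$. For every sufficiently small $\delta>0$, and all $c,\omega$ with
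\[
16\beta H(X|Y)<c\leq2b ,
\]
the iteration \eqref{eq:admm} has a run in which $q^k$ has exact period two and the encoders alternate between two strictly positive matrices.
\end{proposition}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:cycle}.
\end{IEEEproof}

These runs satisfy all three hypotheses of \cite[Theorem~1]{he}, since the uniform encoder with uniform $q$ and $\mu=0$ is a stationary point of $\Lc$. Taking $\omega=0$, $c=2a$ and $\delta$ small shows that a lower bound on $c$ is necessary. Taking $c$ arbitrarily large and $\omega\geq c/4$ shows that Theorem~\ref{thm:main} cannot hold for all $\omega$.

\subsection{The Labels Need Not Settle}

Let $X$ be a uniform bit sent through a binary symmetric channel, with $\beta I(X;Y)>\log2$. Let $N=2$, $c\geq4a$, $q^0=(1/2,1/2)$ and $\mu^0=0$. If $\rho$ minimizes $h$, then so does its mirror image $2-\rho$. With equal weights the two define a global minimizer $P$ of $\LIB$. Its value is negative, as comparison with $Z=X$ shows. So $P$ differs from the encoder obtained by exchanging its labels.

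By \eqref{eq:env} and $D(v\|q^0)\leq2\norm{v-q^0}^2$, both encoders solve the encoder step, and both leave $(q,\mu)$ fixed. A run may alternate between them forever. This is why Definition~\ref{def:conv} refers to the accumulation points of $\{P^k\}$.

\section{Conclusion}

For positive sources and $c\geq c_0$, recurring unused symbols are the only obstruction to convergence of the unregularized two-block ADMM. Discarding them gives a solver that converges from every start. From a uniform start it attains the global minimum when the alphabet and the penalty are large.

The constant $c_0$ is exponential in $\beta$ and far above the penalties used in the experiments of \cite{he}, and we have not optimized it. We do not know whether the equivalence in Theorem~\ref{thm:main} extends to sources with zeros or to moderate $\omega>0$. For those cases we have proved only Lemma~\ref{lem:descent} and Corollary~\ref{cor:floor}.

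\appendices
\section{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

\emph{Part (a).} Let $m(q),m(q')\geq m$, $d=\log q'-\log q$ and $u=\Pi d$. We claim that
\begin{equation}\label{eq:curv}
\norm{q'-q}\geq m\norm u,\qquad \min\{D(q\|q'),D(q'\|q)\}\geq\tfrac m2\norm u^2 .
\end{equation}
For $N\geq3$, the mean value theorem gives $|q'_z-q_z|\geq m|d_z|$. Taylor's theorem gives $D(q\|q')=\sum_zq_z(e^{d_z}-1-d_z)\geq\frac m2\norm d^2$, and likewise for $D(q'\|q)$. It remains to use $\norm d\geq\norm u$.

For $N=2$, use the coordinate $\ell=\logit q_1:=\log(q_1/(1-q_1))$. Then $\norm u^2=(\ell'-\ell)^2/2$, and $dq_1/d\ell=q_1q_2\geq m/2$ between $\ell$ and $\ell'$. Both divergences are Bregman divergences of $\log(1+e^\ell)$, whose second derivative is also $q_1q_2$. This proves \eqref{eq:curv}.

The encoder step does not increase $\Lc$. Expanding the objective of the second step about its minimizer shows that this step lowers $\Lc$ by exactly
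\[
\omega D(q^{k+1}\|q^k)+(a+\omega)D(q^k\|q^{k+1})+\tfrac c2\norm{q^{k+1}-q^k}^2 .
\]
The multiplier step raises $\Lc$ by $\norm{\mu^{k+1}-\mu^k}^2/c$. Now apply \eqref{eq:curv}.

\emph{Part (b).} Fix $m>b/c$ with $m(q^k)\geq m$ for all large $k$. Below, $k$ is large and $C$ denotes constants independent of $k$. By \eqref{eq:res} and convexity of the squared norm,
\[
\norm{\mu^{k+1}-\mu^k}^2\leq b\bigl((a+\omega)\norm{u^{k+1}}^2+\omega\norm{u^k}^2\bigr).
\]
Define
\[
\gamma:=\frac{(cm-b)(cm+2b)}{4c}>0,\qquad
V^k:=\Lc^k+\Bigl(\frac{b\omega}{c}+\gamma\Bigr)\norm{u^k}^2,\qquad
\sigma_k:=\bigl(\norm{u^k}^2+\norm{u^{k-1}}^2\bigr)^{1/2}.
\]
Since $\frac12(bm+cm^2)-b^2/c=2\gamma$, part (a) yields
\begin{equation}\label{eq:V}
V^k-V^{k+1}\geq\gamma\sigma_{k+1}^2 .
\end{equation}
The vectors $\log q^k$ are bounded, and so are the $\mu^k$ by \eqref{eq:mu}. Hence $V^k$ decreases to a finite limit $\mathcal L^\infty$, and $\sigma_k\to0$. By \eqref{eq:res}, $\norm{v^k-q^k}\leq C\sigma_k$, so $v^k$ is also bounded away from zero. By \eqref{eq:env} and \eqref{eq:mu},
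\[
\Lc^k-\LIB(P^k)=\tfrac c2\norm{v^k-q^k}^2-aD(v^k\|q^k)-\omega\ip{u^k,q^k-v^k}.
\]
The optimality of $P^k$ gives $B^Tg^k\in\partial\LIB(P^k)$, where
\[
g^k:=a\Pi(\log v^k-\log q^{k-1})-\omega u^{k-1}+c\,(q^{k-1}-v^k).
\]
We have dropped a constant vector from $g^k$, which is allowed because the entries of $BP$ sum to one for every encoder. Consequently, for some constant $C_1$,
\begin{equation}\label{eq:err}
|V^k-\LIB(P^k)|\leq C_1\sigma_k^2,\qquad \dist(0,\partial\LIB(P^k))\leq C_1\sigma_k .
\end{equation}
Thus $\LIB(P^k)\to\mathcal L^\infty$, and the compact set $\mathcal A$ of accumulation points of $\{P^k\}$ consists of stationary encoders with this value.

We now use the Kurdyka--\L ojasiewicz inequality for definable lower semicontinuous functions \cite{bdls,abrs}, in the uniform form of \cite[Lemma~6]{bst}. It provides $r>0$ and a continuous concave function $\varphi$ on $[0,r)$, of class $C^1$ on $(0,r)$, with $\varphi(0)=0$ and $\varphi'>0$, such that
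\[
\varphi'\bigl(\LIB(P)-\mathcal L^\infty\bigr)\,\dist(0,\partial\LIB(P))\geq1
\]
whenever $\dist(P,\mathcal A)<r$ and $0<\LIB(P)-\mathcal L^\infty<r$.

Let $e_k:=V^k-\mathcal L^\infty$. If $e_k=0$ for some large $k$, then $(q^k,\mu^k)$ is eventually constant by \eqref{eq:V}. So assume $e_k>0$. By \eqref{eq:err}, either $e_k\leq2C_1\sigma_k^2$ or $\LIB(P^k)-\mathcal L^\infty\geq e_k/2$. In the second case $\varphi'(e_k/2)\,C_1\sigma_k\geq1$. In both cases the concave function $\chi(s):=\varphi(s/2)+\sqrt s$ satisfies
\begin{equation}\label{eq:chi}
\chi'(e_k)\,\sigma_k\geq1/C .
\end{equation}
With \eqref{eq:V} and concavity, this gives $\sigma_{k+1}^2\leq C\sigma_k\bigl(\chi(e_k)-\chi(e_{k+1})\bigr)$. Hence $2\sigma_{k+1}\leq\sigma_k+C\bigl(\chi(e_k)-\chi(e_{k+1})\bigr)$, and summing gives
\begin{equation}\label{eq:tail}
\sum_{j>k}\sigma_j\leq\sigma_k+C\chi(e_k)<\infty .
\end{equation}
Since $\norm{q^j-q^{j-1}}+\norm{\mu^j-\mu^{j-1}}\leq C\sigma_j$, the sequence $(q^k,\mu^k)$ has finite length. By continuity, each point of $\mathcal A$ has marginal $q^*$ and minimizes $\Lc(q^*,\cdot,\mu^*)$. This function equals $\LIB$ on the encoders with marginal $q^*$, so the run converges.

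\emph{Part (c).} By Lemma~\ref{lem:gibbs}, the encoders in $\mathcal A$ are positive, so $\LIB$ is analytic near them. The classical \L ojasiewicz inequality then allows $\varphi(s)=Cs^{1-\vartheta}$ with an exponent $\vartheta\in[1/2,1)$. Now \eqref{eq:chi} gives $e_k^\vartheta\leq C\sigma_k$, and \eqref{eq:V} gives
\[
e_k^{2\vartheta}\leq C(e_{k-1}-e_k).
\]
A sequence that decreases to zero and obeys this recursion decays geometrically if $\vartheta=1/2$, and is $O(k^{-1/(2\vartheta-1)})$ otherwise \cite{ab}. By \eqref{eq:V} and \eqref{eq:tail}, the distance from $(q^k,\mu^k)$ to its limit is at most $Ce_{k-1}^{1-\vartheta}$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:cycle}}\label{app:cycle}

Label all three alphabets by $\{1,2\}$, and write $P_x=P(1|x)$, so that $v_1=(3P_1+P_2)/4$. For $w=(\xi,1-\xi)$, the encoder step minimizes $G(P)+c(v_1-\xi)^2$. Let $M(\xi)$ be the largest value of $v_1$ among the minimizers. Adding the optimality inequalities for two values of $\xi$ shows that $M$ is nondecreasing.

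We first show that $M(1/2)>1/2$ for all small $\delta$ and all $c$. By the symmetry of the labels, it suffices to exclude a minimizer with $v_1=\xi=1/2$. Such an encoder minimizes $G$ on the segment $3P_1+P_2=2$. On this segment $P_1\in[1/3,2/3]$, and the penalty has zero gradient, so the encoder also satisfies
\[
0=\tfrac43\,\frac{\partial G}{\partial P_1}
=\logit P_1-\beta(1-\delta)\logit p(Z{=}1|Y{=}1)-\beta\delta\logit p(Z{=}1|Y{=}2).
\]
Here $p(Z{=}1|Y{=}1)=P_1+O(\delta)$ and $p(Z{=}1|Y{=}2)\in[\delta/3,1-\delta/3]$. So the right side is $-a\logit P_1+o(1)$ as $\delta\to0$, which forces $P_1\to1/2$. But $G$ converges uniformly to the strictly concave function $aH(Z|X)$. Its minimizers on the segment therefore approach the endpoints, where $P_1\in\{1/3,2/3\}$. This is a contradiction, and neither condition involves $c$.

Next, $M(3/4)<1$. Indeed, at $\xi=3/4$ the encoder $Z=X$ costs $\beta H(X|Y)$, while the only encoder with $v_1=1$ costs $c/16$.

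For $0\leq s<1/2$ define
\[
A(s):=\frac bc\operatorname{artanh}(2s),\qquad
\nu(s):=\tfrac12+s+2A(s),\qquad
\xi(s):=\tfrac12-s+A(s).
\]
The function $\nu$ increases from $1/2$ to $\infty$. Let $\nu(s_1)=1$. Since $c\leq2b$, the function $\xi$ is nondecreasing, and it maps $[0,s_1]$ into $[1/2,3/4]$. So $\nu^{-1}\circ M\circ\xi$ is a nondecreasing map of $[0,s_1]$ into $(0,s_1)$. By Tarski's theorem it has a fixed point $s\in(0,s_1)$.

Start from $q_1^0=1/2-s$ and $\mu_1^0=-\mu_2^0=cA(s)$. Then $w_1=\xi(s)$, so the encoder step has a solution $P^1$ with $v_1^1=\nu(s)\in(1/2,1)$. This encoder is positive by Lemma~\ref{lem:gibbs}. The choice $q_1^1=1/2+s$ gives
\[
\mu_1^1=cA(s)+c\bigl(\tfrac12+s-\nu(s)\bigr)=-cA(s)=-(a+2\omega)\operatorname{artanh}(2s).
\]
This is the optimality condition \eqref{eq:mu}, so $q^1$ is the unique solution of the second step. The state $(q^1,\mu^1)$ is $(q^0,\mu^0)$ with its labels exchanged. Repeating the step with exchanged labels returns to $(q^0,\mu^0)$. \hfill$\blacksquare$

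\end{document}
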